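# On the convergence of tolerance adaptation in approximate Bayesian computation Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerance of an approximate Bayesian computation Markov chain Monte Carlo sampler can be tuned during the run so as to reach a prescribed acceptance rate. We give a short proof of the convergence theorem of Vihola and Franks for this scheme, in both its basic and its general form. The proof compares the sampler with a copy whose tolerance is frozen, collects the noise in one martingale, and ends with an interval crossing argument. It needs no Poisson equation, Lyapunov function or theorem on stochastic approximation. It also avoids monotonicity of the acceptance rate, which the original argument uses and which we show can fail. The tolerance itself is shown to converge, under weaker hypotheses than the original ones.

*Key words and phrases.* Acceptance rate, adaptive Markov chain Monte Carlo, approximate Bayesian computation, coupling, martingale, tolerance.

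## 1. Introduction

Suppose that a model with prior density $\mathrm{pr}$ on $\mathbb R^d$ can be simulated, but its likelihood cannot be evaluated. Approximate Bayesian computation replaces the likelihood by the probability that simulated data fall within a tolerance $\delta$ of the observations. Let $Q_\theta$ be the law of the distance between the observations and data simulated with parameter $\theta$. In terms of $\beta=\log\delta$, the resulting pseudo-posterior is

$$
\pi_\beta(\theta)=\frac{\mathrm{pr}(\theta)L_\beta(\theta)}{c_\beta},\qquad
L_\beta(\theta)=Q_\theta([0,e^\beta]),\qquad
c_\beta=\int \mathrm{pr}(\theta)L_\beta(\theta)\,\mathrm d\theta .
$$

It can be sampled with the Markov chain of Marjoram et al. (2003), which rarely moves if the tolerance is small and gives a poor approximation of the posterior if it is large.

Vihola and Franks (2020) proposed to adapt $\beta$ towards a chosen acceptance rate $\alpha^*$. Their main convergence result states that the stationary acceptance rate at the current tolerance tends to $\alpha^*$. This is their Theorem 10, generalised in their Theorem 14; all references to that paper are to its arXiv version. The proof takes eight lemmas. It augments the chain with its proposals, solves a Poisson equation, and bounds eight separate noise terms. It then applies a theorem of Andrieu et al. (2005), with a Lyapunov function that rests on monotonicity of the acceptance rate.

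We prove both theorems with two short lemmas and an elementary argument about real sequences. The only substantial outside result used is that a martingale bounded in $L^2$ converges almost surely. The individual devices are classical, and their origins are given in Section 5. Sections 2 and 3 state the results, Section 4 gives an example, and the Appendix contains the complete proofs.

## 2. Tolerance adaptation

Let $\mathsf T=\{\theta:\mathrm{pr}(\theta)>0\}$, let $q(\theta,\cdot)$ be a proposal density, and put

$$
\dot\alpha(\theta,\vartheta)=\min\Big\{1,\frac{\mathrm{pr}(\vartheta)q(\vartheta,\theta)}{\mathrm{pr}(\theta)q(\theta,\vartheta)}\Big\}.
$$

Fix a target $\alpha^*\in(0,1)$ and positive step sizes $(\gamma_k)_{k\ge1}$.

**Algorithm 1.** Start from $\Theta_0\in\mathsf T$ and $\beta_0\in\mathbb R$, which may be random. At iteration $k=1,2,\ldots$:

1. Generate $\tilde\Theta_k\sim q(\Theta_{k-1},\cdot)$, then $\tilde T_k\sim Q_{\tilde\Theta_k}$, and an independent uniform $U_k$ on $(0,1)$.
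2. Let $A_k=\dot\alpha(\Theta_{k-1},\tilde\Theta_k)\,1(\tilde T_k\le e^{\beta_{k-1}})$. Put $\Theta_k=\tilde\Theta_k$ if $U_k\le A_k$, and $\Theta_k=\Theta_{k-1}$ otherwise.
3. Put $\beta_k=\beta_{k-1}+\gamma_k(\alpha^*-A_k)$.

This is the algorithm with simple cut-off to which the theorems of Vihola and Franks refer. As in their analysis (Supplement B), $A_k$ does not depend on the distance stored with the current state. Proposals outside $\mathsf T$ are always rejected, so $Q_\theta$ may be chosen freely there.

Suppose the log-tolerance is held at $\beta$. The mean acceptance probability from $\theta$ and the transition kernel are then

$$
\begin{aligned}
a_\beta(\theta)&=\int q(\theta,\vartheta)\dot\alpha(\theta,\vartheta)L_\beta(\vartheta)\,\mathrm d\vartheta,\\
P_\beta(\theta,\mathrm d\vartheta)&=q(\theta,\vartheta)\dot\alpha(\theta,\vartheta)L_\beta(\vartheta)\,\mathrm d\vartheta+\{1-a_\beta(\theta)\}\,1(\theta\in\mathrm d\vartheta).
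\end{aligned}
$$

When $c_\beta>0$, define

$$
\bar a(\beta)=\pi_\beta(a_\beta)=\frac1{c_\beta}\iint \mathrm{pr}(\theta)q(\theta,\vartheta)\dot\alpha(\theta,\vartheta)L_\beta(\theta)L_\beta(\vartheta)\,\mathrm d\theta\,\mathrm d\vartheta. \tag{1}
$$

The integrand is symmetric in $(\theta,\vartheta)$, so $P_\beta$ is $\pi_\beta$-reversible. Thus $\bar a(\beta)$ is the expected acceptance probability at stationarity.

Throughout, $\mathsf B\subset\mathbb R$ is a fixed nonempty compact set, and

$$
\Omega_{\mathsf B}=\{\beta_k\in\mathsf B\text{ for all sufficiently large }k\}.
$$

**Assumption 2.**

- (i) $\gamma_k=\gamma_1k^{-r}$ for some $r\in(1/2,1]$.
- (ii) The laws $Q_\theta$ have densities bounded by a common constant $K$.
- (iii) $c_\beta>0$ for every $\beta\in\mathsf B$.
- (iv) The prior density is bounded, and $q$ has a positive lower bound on $\mathsf T\times\mathsf T$.

**Theorem 3.** *Let Assumption 2 hold. Almost surely on $\Omega_{\mathsf B}$, the sequence $(\beta_k)$ has a limit $\beta_\infty\in\mathsf B$, and*

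$$
\lim_{k\to\infty}\bar a(\beta_k)=\bar a(\beta_\infty)=\alpha^*.
$$

Theorem 10 of Vihola and Franks assumes the conditions above for an interval $\mathsf B$, and also that $(\beta_k)$ almost surely never leaves $\mathsf B$. Then $\mathbb P(\Omega_{\mathsf B})=1$, so Theorem 3 contains their result. We deduce Theorem 3 from Theorem 5 below.

## 3. Convergence under generalised conditions

Assumption 2(iv) serves only to make the fixed-tolerance chains mix, and may be replaced by geometric ergodicity.

**Assumption 4.** Parts (ii) and (iii) of Assumption 2 hold, together with the following.

- (i) The step sizes are non-increasing, $\sum_k\gamma_k=\infty$ and $\sum_k(\gamma_k\log k)^2<\infty$.
- (ii) There are $V:\mathsf T\to[1,\infty)$, $C<\infty$ and $\rho\in(0,1)$ such that
$$|P_\beta^nf(\theta)-\pi_\beta(f)|\le CV(\theta)\rho^n$$
for all $\beta\in\mathsf B$, $\theta\in\mathsf T$, $n\ge1$ and measurable $f:\mathsf T\to[0,1]$.
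- (iii) $\sup_{k\ge1}\mathbb E[V(\Theta_k)]<\infty$.

**Theorem 5.** *The conclusion of Theorem 3 holds under Assumption 4.*

This contains Theorem 14 of Vihola and Franks, because their Assumption 13 implies both $\mathbb P(\Omega_{\mathsf B})=1$ and Assumption 4. Their conditions on $Q_\theta$ and $c_\beta$ are the same as ours. They require (ii) for all $|f|\le V$, and (iii) with $V^2$ in place of $V$, uniformly over starting values. Their step sizes are non-increasing, are not summable, and satisfy $\sum_k\gamma_k^2(1+|\log\gamma_k|^2)<\infty$. With $G=\sum_k\gamma_k^2$, monotonicity gives $k\gamma_k^2\le G$. Hence $\log k\le\log G+2|\log\gamma_k|$, and (i) follows.

The proof of Theorem 5, given in the Appendix, has three steps.

1. Over $m$ iterations from time $j$, adaptation makes a difference only if a simulated distance lands between the old and the current tolerance. This has probability $O(m^2\gamma_j)$.
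2. With $m$ of order $\log k$, this shows that replacing $A_k$ by $\bar a(\beta_{k-1})$ in the updates costs only a convergent series.
3. A real sequence that follows a continuous drift, up to a convergent series, cannot oscillate. It would have to cross some interval infinitely often without help from the drift.

## 4. Example

### 4.1. A non-monotone acceptance rate

Take the uniform prior on $\mathsf T=(0,2)$, with halves $(0,1]$ and $(1,2)$. Let $q(\theta,\vartheta)$ be $9/10$ when $\theta$ and $\vartheta$ are in the same half, and $1/10$ when they are in different halves. Let $Q_\theta$ be uniform on the half containing $\theta$. Assumption 2(ii)–(iv) holds for every $\mathsf B$, and $\dot\alpha\equiv1$. By (1),

$$
\bar a(\log\delta)=\frac{9\delta}{10}\quad(0<\delta\le1),\qquad
\bar a\big(\log(1+t)\big)=\frac{9+2t+9t^2}{10(1+t)}\quad(0\le t\le1).
$$

The acceptance rates at $\delta=1,\ 3/2,\ 2$ are $9/10,\ 49/60,\ 1$. So $\bar a$ is not monotone, contrary to Lemma 16 of Vihola and Franks. The last step of that lemma's proof infers the sign of a weighted integral from the sign of the unweighted one.

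For $\alpha^*=0.85$, the drift $\alpha^*-\bar a$ changes sign three times. Their function $\frac12|e^\beta-e^{\beta^*}|^2$ is then not a Lyapunov function for any root $\beta^*$. Theorems 3 and 5 show that their convergence statements nevertheless hold.

### 4.2. Stability of the tolerance

In this example, the event $A_1=\cdots=A_n=1$ has positive probability for every $n$. Since $\sum_k\gamma_k=\infty$, no fixed compact set contains the whole trajectory almost surely. This is why we state the theorems on the event $\Omega_{\mathsf B}$.

With step sizes as in Assumption 2(i), the trajectory is still almost surely bounded. It is bounded above because $A_k=1$ whenever $e^{\beta_{k-1}}\ge2$. For a lower bound, the martingale

$$
M_n=\sum_{k\le n}\gamma_k\{A_k-a_{\beta_{k-1}}(\Theta_{k-1})\}
$$

is bounded in $L^2$, so $\sup_n|M_n|<\infty$ almost surely. Also $a_\beta\le e^\beta\le\alpha^*$ when $\beta\le\log\alpha^*$. Summing the updates from the start of any stay below $\log\alpha^*$ gives

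$$
\inf_k\beta_k\ge\min\{\beta_0,\log\alpha^*-\gamma_1\}-2\sup_n|M_n|.
$$

Theorem 3 with $\mathsf B=[-N,N]$, $N=1,2,\ldots$, now shows that $\beta_k$ converges almost surely to a root of $\bar a=\alpha^*$.

## 5. Discussion

The closest precedent for the method is Atchadé and Rosenthal (2005). They treat acceptance rate tuning of a random walk Metropolis sampler by conditioning on the distant past, extending the mixingale approach of Haario et al. (2001). Coupling with a frozen sampler, as in Lemma 6, is the technique of Roberts and Rosenthal (2007). The telescoping and regrouping of conditional expectations in Lemma 7 go back to Gordin (1969) and McLeish (1975). Growing lags are also used for Markov chain gradient descent (Sun et al., 2018). Crossing arguments for scalar recursions are classical (Blum, 1954; see also Pemantle, 2007; Renlund, 2010). The contribution here is to combine these ideas into a direct proof that needs no information on the shape of $\bar a$.

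Fort et al. (2016) give a general convergence theory for Markovian stochastic approximation with discontinuous updates, based on Poisson equations and a Lyapunov function. Laitinen and Vihola (2024) give an accessible account of the Poisson equation method. Their kernels share one invariant law, and they do not prove convergence of the adapted parameter.

Like the original theorems, ours concern the simple cut-off and a fixed proposal. They do not establish stability of the tolerance in general. When $\bar a=\alpha^*$ has several roots, they do not say which one is reached.

## Appendix

Assumption 4 is in force until the proof of Theorem 3. The letter $C$ stands for finite deterministic constants, not always the same. Let $\mathcal F_k$ be generated by the starting values and all draws of the first $k$ iterations, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

### A.1. Freezing the tolerance

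We begin with two observations. First, $|\alpha^*-A_k|\le1$ and the step sizes do not increase, so

$$
|\beta_i-\beta_j|\le(i-j)\gamma_j\qquad(1\le j\le i). \tag{2}
$$

Second, $\bar a$ is Lipschitz on the interval $\mathsf I=[\min\mathsf B,\max\mathsf B]$. Indeed, $0\le L_\beta\le1$ and $|L_\beta-L_{\beta'}|\le K|e^\beta-e^{\beta'}|$. Therefore $c_\beta$ and the double integral in (1) are bounded and Lipschitz on $\mathsf I$, and there $c_\beta\ge c_{\min\mathsf B}>0$.

**Lemma 6.** *For $j\ge1$ and $m\ge2$, almost surely on $\{\beta_j\in\mathsf B\}$,*

$$
|\mathbb E_jA_{j+m}-\bar a(\beta_j)|\le C\{m^2\gamma_j+V(\Theta_j)\rho^m\}.
$$

*Proof.* The left side is at most one, so we may assume $m\gamma_j\le1$.

From time $j$, run a second sampler $(\Theta_i',A_i')$ with $\Theta_j'=\Theta_j$ and log-tolerance held at $\beta_j$. At iteration $i$ it reuses $(\tilde\Theta_i,\tilde T_i,U_i)$ if $\Theta'_{i-1}=\Theta_{i-1}$, and makes its own independent draws otherwise. Given $\mathcal F_j$, its states form a Markov chain with kernel $P_{\beta_j}$. By Assumption 4(ii),

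$$
|\mathbb E_jA'_{j+m}-\bar a(\beta_j)|=|P_{\beta_j}^{m-1}a_{\beta_j}(\Theta_j)-\pi_{\beta_j}(a_{\beta_j})|\le CV(\Theta_j)\rho^m .
$$

By induction, the two samplers have the same states and acceptance probabilities up to time $j+m$, unless $\tilde T_i$ falls between $e^{\beta_j}$ and $e^{\beta_{i-1}}$ for some $j<i\le j+m$. These endpoints are $\mathcal F_{i-1}$-measurable, and by (2) they are at most $e^{1+\max\mathsf B}\,m\gamma_j$ apart. Given $\mathcal F_{i-1}$, the variable $\tilde T_i$ has a density bounded by $K$. A union bound over the $m$ values of $i$ gives

$$
\mathbb E_j|A_{j+m}-A'_{j+m}|\le Cm^2\gamma_j.\qquad\square
$$

### A.2. Control of noise

On $\Omega_{\mathsf B}$, we omit from the following series the finitely many terms with $\beta_{k-1}\notin\mathsf B$.

**Lemma 7.** *The series $\sum_k\gamma_k\{A_k-\bar a(\beta_{k-1})\}$ converges almost surely on $\Omega_{\mathsf B}$.*

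*Proof.* Put

$$
m_k=\Big\lceil\frac{2\log k}{|\log\rho|}\Big\rceil,\qquad j_k=k-m_k,\qquad \varepsilon_n=m_{2n}\gamma_n .
$$

Then $\rho^{m_k}\le k^{-2}$, and $\sum_n\varepsilon_n^2<\infty$ by Assumption 4(i). Choose $k_0$ such that $2\le m_k\le k/2$ for all $k\ge k_0$, and restrict $k$ to this range. Split

$$
A_k-\bar a(\beta_{k-1})=\{\mathbb E_{j_k}A_k-\bar a(\beta_{k-1})\}+\{A_k-\mathbb E_{j_k}A_k\}.
$$

*The first part.* On $\Omega_{\mathsf B}$ and for large $k$, Lemma 6, the Lipschitz property of $\bar a$ and (2) give

$$
\gamma_k|\mathbb E_{j_k}A_k-\bar a(\beta_{k-1})|
\le C\gamma_k\{m_k^2\gamma_{j_k}+V(\Theta_{j_k})k^{-2}\}
\le C\{\varepsilon_{\lceil k/2\rceil}^2+V(\Theta_{j_k})k^{-2}\},
$$

where the last step uses $k\ge j_k\ge\lceil k/2\rceil$. The right side is almost surely summable, because its sum has finite mean by Assumption 4(iii).

*The second part.* Let $J_n=\{k:j_k<n\le k\}$, and define the martingale differences

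$$
D_n=\sum_{k\in J_n}\gamma_k(\mathbb E_nA_k-\mathbb E_{n-1}A_k).
$$

If $k\in J_n$, then $k\le2j_k<2n$, and so $n\le k<n+m_k\le n+m_{2n}$. Therefore

$$
|D_n|\le\sum_{k\in J_n}\gamma_k\le m_{2n}\gamma_n=\varepsilon_n .
$$

The martingale $\sum_{n\le N}D_n$ is thus bounded in $L^2$, and converges almost surely. Summing over $n$ first, for each fixed $k$, we find

$$
\sum_{n\le N}D_n=\sum_{k\le N}\gamma_k(A_k-\mathbb E_{j_k}A_k)+\sum_{k:\,j_k<N<k}\gamma_k(\mathbb E_NA_k-\mathbb E_{j_k}A_k).
$$

The last sum runs over a subset of $J_N$, so its absolute value is at most $\varepsilon_N\to0$. Hence $\sum_k\gamma_k(A_k-\mathbb E_{j_k}A_k)$ converges almost surely. $\square$

### A.3. Proofs of the theorems

*Proof of Theorem 5.* Fix an outcome in $\Omega_{\mathsf B}$ for which the series of Lemma 7 converges. Let $h=\alpha^*-\bar a$, which is continuous on $\mathsf I$. By the update rule, for all large $l$ and all $n\ge l$,

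$$
\beta_n-\beta_l=\sum_{k=l+1}^n\gamma_kh(\beta_{k-1})+r_{l,n},\qquad\text{where}\qquad\lim_{l\to\infty}\sup_{n\ge l}|r_{l,n}|=0. \tag{3}
$$

Suppose that $\liminf\beta_k<\limsup\beta_k$. Between these two values, either $h$ vanishes identically or it has a strict sign near some point. In both cases there are $u<v$ strictly between them such that $h\le0$ throughout $[u,v]$ or $h\ge0$ throughout $[u,v]$.

Assume that $h\le0$ on $[u,v]$. The sequence passes from below $u$ to above $v$ infinitely often. So there are arbitrarily large $l\le n$ with

$$
\beta_{l-1}<u,\qquad \beta_l,\ldots,\beta_{n-1}\in[u,v],\qquad\beta_n>v .
$$

For such $l$ and $n$ the sum in (3) is non-positive, and hence

$$
v-u<\beta_n-\beta_{l-1}\le\gamma_l+r_{l,n}.
$$

The right side tends to zero as $l\to\infty$, a contradiction. If $h\ge0$ on $[u,v]$, the passages from above $v$ to below $u$ give the same contradiction.

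Thus $\beta_k$ converges to some $\beta_\infty\in\mathsf B$. By (3), the series $\sum_k\gamma_kh(\beta_{k-1})$ converges. Since $h(\beta_k)\to h(\beta_\infty)$ and $\sum_k\gamma_k=\infty$, this forces $h(\beta_\infty)=0$. $\square$

*Proof of Theorem 3.* We verify Assumption 4 with $V\equiv1$. Only part (ii) needs an argument, and we use Doeblin's minorisation, as Vihola and Franks do. Let $\mathrm{pr}\le p$, and let $q\ge q_0>0$ on $\mathsf T\times\mathsf T$. For $\theta,\vartheta\in\mathsf T$,

$$
q(\theta,\vartheta)\dot\alpha(\theta,\vartheta)=\min\Big\{q(\theta,\vartheta),\frac{\mathrm{pr}(\vartheta)q(\vartheta,\theta)}{\mathrm{pr}(\theta)}\Big\}\ge\frac{q_0}{p}\,\mathrm{pr}(\vartheta).
$$

So $P_\beta(\theta,\cdot)\ge\kappa\pi_\beta$ for all $\beta\in\mathsf B$, with $\kappa=\min\{1/2,\ q_0c_{\min\mathsf B}/p\}>0$. The Markov kernel $R_\beta=(P_\beta-\kappa\pi_\beta)/(1-\kappa)$ leaves $\pi_\beta$ invariant. By induction, for $f:\mathsf T\to[0,1]$,

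$$
|P_\beta^nf-\pi_\beta(f)|=(1-\kappa)^n|R_\beta^nf-\pi_\beta(f)|\le(1-\kappa)^n .
$$

Theorem 5 now applies. $\square$

## References

Andrieu, C., Moulines, É. and Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44, 283–312.

Atchadé, Y. F. and Rosenthal, J. S. (2005). On adaptive Markov chain Monte Carlo algorithms. *Bernoulli* 11, 815–828.

Blum, J. R. (1954). Approximation methods which converge with probability one. *Ann. Math. Statist.* 25, 382–386.

Fort, G., Moulines, É., Schreck, A. and Vihola, M. (2016). Convergence of Markovian stochastic approximation with discontinuous dynamics. *SIAM J. Control Optim.* 54, 866–893.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

Haario, H., Saksman, E. and Tamminen, J. (2001). An adaptive Metropolis algorithm. *Bernoulli* 7, 223–242.

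Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

Marjoram, P., Molitor, J., Plagnol, V. and Tavaré, S. (2003). Markov chain Monte Carlo without likelihoods. *Proc. Natl. Acad. Sci. USA* 100, 15324–15328.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* 3, 829–839.

Pemantle, R. (2007). A survey of random processes with reinforcement. *Probab. Surv.* 4, 1–79.

Renlund, H. (2010). Generalized Pólya urns via stochastic approximation. arXiv:1002.3716.

Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44, 458–475.

Sun, T., Sun, Y. and Yin, W. (2018). On Markov chain gradient descent. arXiv:1809.04216.

Vihola, M. and Franks, J. (2020). On the use of approximate Bayesian computation Markov chain Monte Carlo with inflated tolerance and post-correction. *Biometrika* 107, 381–395. arXiv:1902.00412.
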